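# Sharp limits on the accuracy and fidelity of Bayesian Gaussian process regression with a grid of length-scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The FIFA-GP sampler of Moran and Wheeler for Gaussian process (GP) regression restricts the length-scale of the squared exponential kernel to a grid and gives the signal variance an inverse gamma prior. Its fidelity guarantee holds the hyperparameters fixed. We determine what happens when they follow their posterior. The inputs are random, with density bounded above and below on a $d$-dimensional cube, and the noise is Gaussian with unknown variance.

With a fixed grid, the worst-case contraction rate over a Hölder ball of smoothness $\beta>(d-1)/2$ is exactly $(\log n/n)^{\beta/(2\beta+d+1)}$. The prior thus pays for one input dimension too many, and no fixed prior on the variance does better. For $\beta\ge d/2$ we also find the exact rate for grids that grow polynomially but fall short of the minimax tuning.

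Now let the grid be fixed, and let the truth be bounded with degree-$k$ polynomial approximation error asymptotic to $Ak^{-\beta}$, where $\beta>(d-1)/2$. Then the logarithm of the signal variance concentrates at an explicit $L_n$ that grows polynomially in $n$. A relative nugget $\eta$ preserves the joint posterior if $\log(1/\eta)\ge(1+\delta)L_n$, and gives an asymptotically singular posterior if $\log(1/\eta)\le(1-\delta)L_n$. The off-diagonal ranks needed for entrywise accurate $\mathcal H$-matrices are also polynomial in $n$, and we find their leading constant.

## 1 Introduction

Gaussian process priors are widely used for nonparametric regression, and much effort has gone into sampling their posteriors quickly. Moran and Wheeler [1] do this with hierarchical matrices ($\mathcal H$-matrices). Their fast increased fidelity approximate GP sampler, FIFA-GP, takes $\mathcal O(n\log^2n)$ operations per iteration for one-dimensional inputs when the off-diagonal ranks are treated as constants. For given hyperparameters, its Kullback–Leibler divergence from the exact posterior vanishes with the entrywise tolerance of the approximation [1, Theorem 4.2].

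The prior in [1] suits this computation. The parameter $\rho$ of the kernel $\sigma^2\exp(-\rho|x-x'|^2)$ lies on a finite grid, so factorizations can be stored in advance. The variance $\sigma^2$ has a conjugate inverse gamma prior. We ask how well this model can estimate a function, and how small the tolerance must be at the hyperparameters that its posterior selects.

Existing theory suggests two different answers to the first question. With fixed hyperparameters, the squared exponential prior learns functions of finite smoothness at only a logarithmic rate [2]. On the other hand, learning the variance repairs a prior of finite smoothness that is smoother than the truth, and restores the minimax rate [4].

Neither answer applies. The polynomial tail of the inverse gamma prior lets $\sigma^2$ grow like the exponential of a power of $n$. The GP then acts as a polynomial regression of some degree $k$. Its marginal likelihood charges about $k^{d+1}\log k$ for a model with only about $k^d$ coefficients. The resulting rate is polynomial, with the exponent belonging to dimension $d+1$.

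The same growth of $\sigma^2$ answers the second question. Take $f_0(x)=|x|$ with uniform inputs on $[-1,1]$ and a fixed grid. The exact posterior has error of order $(\log n/n)^{3/10}$. Any relative nugget between $n^{-C}$ and $1$ limits the error to a logarithmic rate. The nugget must fall to $\exp\{-\Theta(n^{1/5}\log^{4/5}n)\}$ before the exact posterior is recovered. Meeting the entrywise tolerance of FIFA-GP requires off-diagonal rank of order $(n/\log n)^{1/5}$. The guarantee in [1] therefore cannot be extended to the joint posterior at quasi-linear cost by tightening the tolerance.

Section 2 describes the model and earlier work. Section 3 relates the marginal likelihood to polynomial regression. Section 4 states the main results, Section 5 works out the example above, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Gaussian process models

### 2.1 Gaussian process regression

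Let $x_1,\dots,x_n$ be independent draws from a density $g$ on $\mathcal X=[-1,1]^d$ that is bounded away from zero and infinity. We observe
$$y_i=f_0(x_i)+\zeta_i,\qquad \zeta_i\sim \mathrm N(0,\tau_0^{-1}),$$
where $f_0$ is bounded and the errors are independent of each other and of the inputs. The fitted model has noise precision $\tau$ and prior
$$f\mid\sigma,\rho\sim GP\big(0,\sigma^2e^{-\rho|x-x'|^2}\big),\quad \tau\sim\mathrm{Ga}(a_1/2,b_1/2),\quad \sigma^{-2}\sim\mathrm{Ga}(a_2/2,b_2/2),\quad \rho\sim\nu_n, \tag{1}$$
with independent hyperparameters and fixed positive $a_1,b_1,a_2,b_2$.

For a smoothness level $\beta>0$, we assume throughout that
$$\nu_n\text{ is supported on }[\rho_0,\rho_n],\qquad \rho_0>0\text{ is fixed},\qquad \rho_n=\mathcal O(n^\gamma)\text{ for some }\gamma<\frac{2}{2\beta+d}. \tag{2}$$
The fixed grid of [1] is a case of bounded $\rho_n$. The excluded endpoint $\gamma=2/(2\beta+d)$ is the usual minimax tuning of the length-scale.

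Write $\|\cdot\|$ for the norm of $L^2(g)$. Let $|h|_X^2=\sum_ih(x_i)^2$, with the same notation for vectors such as $y$ and $\zeta$. Let $\mathcal P_k$ be the space of polynomials of total degree at most $k$, of dimension $N_k=\binom{k+d}{d}$. Let $p_k$ be the $L^2(g)$ projection of $f_0$ onto $\mathcal P_k$, and put
$$E_k=\|f_0-p_k\|.$$

An event for the data holds *with high probability* (w.h.p.) if its probability tends to one. A statement about the parameters holds *a posteriori* if its posterior probability tends to one in probability. Positive constants $c,C$ may change from line to line and never depend on $n$ or on $(\sigma,\rho,\tau)$. We always take $n$ sufficiently large.

### 2.2 Earlier results

Van der Vaart and van Zanten prove logarithmic upper and lower bounds for the squared exponential prior with fixed hyperparameters [2]. They obtain the minimax rate $n^{-\beta/(2\beta+d)}$, up to logarithms, from a suitable prior on $\rho$ with unbounded support [3]. Szabó, van der Vaart and van Zanten [4] study variance scaling of priors with polynomially decaying eigenvalues in the white noise model. Rousseau and Szabó [5] give a general framework for hyperparameters chosen through the marginal likelihood. We use the familiar balance between approximation and prior concentration from this literature, including the lower-bound reasoning of Castillo [6] and the log-determinant form of Seeger, Kakade and Foster [7].

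Several papers concern the squared exponential kernel specifically. Hadji and Szabó [8] show that learning its length-scale can produce overconfident credible sets, and Karvonen and Oates [9] discuss its brittleness more broadly. Xu and Stein [10] and Pramanick and Karvonen [11] study parameter estimates from noiseless observations. Qaqish, Banerjee and Li [12] treat data generated by the GP itself. Lin and Reimherr [13] use exponentially small ridge penalties at a fixed bandwidth. A connection with polynomial regression appears in the flat limit $\rho\to0$, studied by Barthelmé, Amblard, Tremblay and Usevich [14].

For approximate posteriors, Burt, Rasmussen and van der Wilk [15] show that polylogarithmic rank suffices for this kernel at fixed hyperparameters. Contraction results for variational and banded approximations use a deterministic length-scale [16, 17]. To our knowledge, neither the rate for model (1) nor the precision needed to reproduce its joint posterior has been determined before.

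## 3 Covariance approximation using polynomials

### 3.1 The marginal likelihood

Put $\theta=(\sigma^2,\rho,\tau)$ and $t=\tau\sigma^2$. Let $K$ have entries $e^{-\rho|x_i-x_j|^2}$. Then $M=I+tK$ is the matrix that FIFA-GP compresses and solves with. The marginal likelihood is proportional to $\tau^{n/2}\exp\{-(\tau Q+D)/2\}$, where
$$D=\log\det M,\qquad Q=y^TM^{-1}y=\min_h\Big\{|y-h|_X^2+t^{-1}\|h\|_{\mathbb H}^2\Big\}. \tag{3}$$
Here $\mathbb H$ is the reproducing kernel Hilbert space of $e^{-\rho|x-x'|^2}$. The minimizer is the posterior mean $\hat f$ given $\theta$.

We use the standard expansion [18]
$$e^{-\rho|x-x'|^2}=w(x)w(x')\sum_\alpha\lambda_\alpha x^\alpha x'^\alpha,\qquad w(x)=e^{-\rho|x|^2},\qquad\lambda_\alpha=\frac{(2\rho)^{|\alpha|}}{\alpha!}. \tag{4}$$
A function $h=w\sum_\alpha c_\alpha x^\alpha$ has $\|h\|_{\mathbb H}^2=\sum_\alpha c_\alpha^2/\lambda_\alpha$. Note that $\lambda_\alpha\ge(\rho/k)^{|\alpha|}$ when $|\alpha|\le k$.

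### 3.2 The effective degree

Define
$$\omega_\rho(k)=k\log(1+k/\rho).$$
This function increases in $k$ and decreases in $\rho$. It satisfies $\omega_\rho(\Lambda k)\ge\Lambda\omega_\rho(k)$ for $\Lambda\ge1$ and $\omega_{\rho/2}\le2\omega_\rho$. For $k\le\rho$ it lies between $(\log2)k^2/\rho$ and $k^2/\rho$.

The *effective degree* $\kappa=\kappa(t,\rho)\ge0$ is defined by $\omega_\rho(\kappa)=\max(\log t,0)$. Define also $k_n$, $\varepsilon_n$, $\omega_n$ and $B_n$ by
$$k_n^{2\beta+d+1}\log(1+k_n/\rho_n)=n,\qquad \varepsilon_n=k_n^{-\beta},\qquad\omega_n=\omega_{\rho_n}(k_n),\qquad B_n=n\varepsilon_n^2=k_n^d\omega_n. \tag{5}$$

The first lemma gives a condition under which the posterior lies close to a space of polynomials.

**Lemma 3.1.** For $m\ge1$ let
$$v_m=\min\Big\{(4ed\rho/m)^m,\ e^{-2m}+2d\,e^{-c_dm^2/\rho}\Big\},\qquad c_d=(4e^4d^2)^{-1}.$$
All eigenvalues of $K$ after the largest $N_{m-1}$ are at most $nv_m$. If $tv_m\le n^{-10}$ and $|y|_X^2\le Cn$, then:

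(a) some $\hat p\in\mathcal P_m$ satisfies $\|\hat f-\hat p\|_\infty\le n^{-4}$ and $|y-\hat p|_X^2\le Q+1$;

(b) given the data and $\theta$, the mean of $\inf_{p\in\mathcal P_m}\|f-p\|^2$ is at most $n^{-8}(1+\tau^{-1})$;

(c) $D\le N_m\log(1+nt)+1$ and $\operatorname{tr}(tKM^{-1})\le N_m+1$.

The next two lemmas express the fit and the determinant in terms of $\kappa$.

**Lemma 3.2.** There is a constant $\Lambda_0>1$ with the following property. Fix $u\in(0,1]$ and $\Lambda\ge\Lambda_0$; if $\rho_n$ is bounded, any fixed $\Lambda>1$ is allowed. Suppose $|y|_X^2\le Cn$, $\rho\in[\rho_0,\rho_n]$ and $k\ge uk_n$.

(a) If $\kappa\le k$, then $tv_m\le n^{-10}$ for $m=\lceil\Lambda k\rceil$.

(b) Let $k\le k_n/u$ be an integer and let $\log t\ge\Lambda\omega_\rho(k)$. If $k\ge\rho$, then $Q\le|y-p_k|_X^2+1$. If $k<\rho$ and $f_0$ lies in a fixed ball of $C^\beta(\mathcal X)$, then $Q\le|y-h_k|_X^2+1$. Here $h_k$ depends only on $f_0$ and $k$, and $\|h_k-f_0\|_\infty\le Ck^{-\beta}$.

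**Lemma 3.3.** Let $k_+=(n/\log^2n)^{1/d}$. With high probability, for all $\rho\in[\rho_0,\rho_n]$ and all $t$ with $\kappa\ge k_n$,
$$D\ge c\min(\kappa,k_+)^d\,\omega_n.$$
If $\rho_n$ is bounded, then w.h.p.
$$D=(1+o(1))\frac{\kappa^{d+1}\log\kappa}{(d+1)!},$$
uniformly over $\rho$ and over $\kappa/k_n$ in any fixed compact subset of $(0,\infty)$.

*Proofs.* See Appendix. ∎

The last formula is the source of the extra dimension. A variance large enough to reach degree $\kappa$ is far too large for all lower degrees. A monomial of degree $j<\kappa$ contributes about $(\kappa-j)\log\kappa$ to $D$. The sum of $\kappa-|\alpha|$ over these monomials is asymptotic to the volume of a simplex in dimension $d+1$.

## 4 The joint posterior and its approximations

### 4.1 Posterior contraction

**Theorem 4.1.** Let $\mathcal F$ be a ball of positive radius about zero in $C^\beta(\mathcal X)$. Assume (2), and let $\varepsilon_n$ be given by (5).

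(i) Give $\sigma^2$ any proper prior on $(0,\infty)$ that does not depend on $n$. There are $c>0$ and functions $f_{0,n}\in\mathcal F$ such that, when $f_{0,n}$ generates the data, $\|f-f_{0,n}\|\ge c\varepsilon_n$ a posteriori.

(ii) Use the prior (1), with $\nu_n([\rho_n/2,\rho_n])\ge n^{-C_0}$ for some constant $C_0$. Suppose either that $\beta\ge d/2$, or that $\beta>(d-1)/2$ and $\rho_n=\mathcal O(n^{1/(2\beta+d+1)})$. Then for some $C$,
$$\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\,\Pi\big(\|f-f_0\|>C\varepsilon_n\mid\text{data}\big)\to0.$$

*Proof.* See Appendix. ∎

Solving (5) gives two regimes.

| Largest value $\rho_n$ | Order of $\varepsilon_n$ |
|---|---|
| bounded, or $n^\gamma$ with $0<\gamma<\frac1{2\beta+d+1}$ | $(\log n/n)^{\beta/(2\beta+d+1)}$ |
| $n^\gamma$ with $\frac1{2\beta+d+1}\le\gamma<\frac2{2\beta+d}$ | $n^{-\beta(1+\gamma)/(2\beta+d+2)}$ |

Within the first regime, extending the grid does not improve the order of the error. In the second, the exponent rises linearly towards its minimax value. For the one-dimensional model of [1], the theorem covers every $\beta>0$ and gives the rate $(\log n/n)^{\beta/(2\beta+2)}$.

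For individual functions we can identify the posterior to first order.

**Theorem 4.2.** Use the prior (1) with bounded $\rho_n$. Let $f_0$ be a fixed bounded function with $E_k\sim Ak^{-\beta}$, where $A>0$ and $\beta>(d-1)/2$. Put
$$k_*=\left\lfloor\Big(2\beta(2\beta+d+1)\,d!\,\tau_0A^2\frac n{\log n}\Big)^{1/(2\beta+d+1)}\right\rfloor,\qquad L_n=k_*\log k_*. \tag{6}$$
For every $\delta>0$, a posteriori,
$$\Big|\frac{\log\sigma^2}{L_n}-1\Big|\le\delta,\qquad|\tau-\tau_0|\le\delta,\qquad\|f-p_{k_*}\|\le\delta E_{k_*}.$$

*Proof.* See Appendix. ∎

The error $\|f-f_0\|$ is therefore asymptotic to $Ak_*^{-\beta}$, and to first order it is all bias. The infimum of the radii of $L^2(g)$ balls with posterior mass $0.95$ is $o_P(E_{k_*})$. Any such ball whose radius is within a fixed factor of this infimum has frequentist coverage tending to zero.

### 4.2 Approximation fidelity

FIFA-GP adds a nugget before compression. We consider a relative nugget, which replaces $\sigma^2K$ by $\sigma^2(K+\eta I)$. This form keeps the update of $\sigma^2$ conjugate and allows one stored factorization per grid value.

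Let $f$ continue to denote the smooth component. The nugget changes the noise precision in the likelihood to
$$\tau'=(\tau^{-1}+\eta\sigma^2)^{-1}. \tag{7}$$
Write $\Pi^\eta$ for the resulting posterior of $(f,\sigma^2,\rho,\tau)$, so that $\Pi^0$ is the exact posterior.

**Theorem 4.3.** Make the assumptions of Theorem 4.2, and let $\eta=\eta_n\in(0,1]$.

(i) If $\liminf\log(1/\eta)/L_n>1$, the total variation distance between $\Pi^\eta$ and $\Pi^0$ tends to zero in probability.

(ii) If $\limsup\log(1/\eta)/L_n<1$, then for some $c>0$ we have $\|f-f_0\|\ge(1+c)E_{k_*}$ a posteriori under $\Pi^\eta$. The total variation distance tends to one in probability, even between the marginal posteriors of $f$.

(iii) If $\eta\ge n^{-C}$, then $\|f-f_0\|\ge c(\log\log n/\log n)^\beta$ a posteriori under $\Pi^\eta$.

*Proof.* See Appendix. ∎

### 4.3 Off-diagonal rank

One could dispense with the nugget, work in exact arithmetic, and impose only the entrywise tolerance on $M$ used in [1]. The cost then appears in the ranks.

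Fix two disjoint subcubes of $\mathcal X$ with positive volume, and let $J_1,J_2$ index the inputs they contain. Define
$$r_n(\theta)=\min\big\{\operatorname{rank}\tilde M_{J_1J_2}:\ \|\tilde M-M\|_{\max}\le\varepsilon_{\rm tol}\big\}.$$

**Theorem 4.4.** Make the assumptions of Theorem 4.2, and let $n^{-C}\le\varepsilon_{\rm tol}\le1$. For every $\delta>0$, a posteriori under $\Pi^0$,
$$(1-\delta)\frac{k_*^d}{d!}\le r_n(\theta)\le(1+\delta)\frac{k_*^d}{d!}.$$

*Proof.* See Appendix. ∎

When $d=1$, the hierarchical off-diagonal low rank (HODLR) format of [1] first splits the sorted inputs in half. The sample median converges to an interior point, so w.h.p. the top off-diagonal block contains a block of the above kind. Its stored low-rank factors then have at least $cn(n/\log n)^{1/(2\beta+2)}$ entries.

## 5 Illustration using a function with one corner

Let $d=1$, let the inputs be uniform, let the grid be fixed, and take $f_0(x)=|x|$. The orthonormal Legendre polynomials are $\sqrt{2j+1}\,P_j$. The odd coefficients of $f_0$ vanish, and for even $j$ the coefficient is
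$$-\frac{\sqrt{2j+1}\,P_j(0)}{(j-1)(j+2)}.$$
Since $P_j(0)^2\sim2/(\pi j)$ along even $j$, we get $E_k^2\sim2/(3\pi k^3)$. Theorems 4.2–4.4 apply with $\beta=3/2$ and
$$k_*\sim\Big(\frac{10\tau_0n}{\pi\log n}\Big)^{1/5},\qquad L_n\sim\frac15\Big(\frac{10\tau_0}\pi\Big)^{1/5}n^{1/5}(\log n)^{4/5}.$$
The exact posterior has error asymptotic to $\sqrt{2/(3\pi)}\,k_*^{-3/2}$. Entrywise accurate HODLR factors need at least order $n^{6/5}(\log n)^{-1/5}$ storage. With any fixed relative nugget in $(0,1]$, the error is at least of order $(\log\log n/\log n)^{3/2}$.

## 6 Discussion

A grid of length-scales and a conjugate prior on the variance look like matters of computational convenience. For functions of finite smoothness they determine the statistical rate. The variance does the work that the length-scale cannot, and to do so it must take values at which ordinary tolerances no longer approximate the model.

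The results have several limits. Theorem 4.4 concerns entrywise approximation of $M$ and is not a lower bound for all posterior sampling algorithms. For $d>1$ we study the isotropic GP, and make no claim about the tensor product model in [1]. The one-dimensional simulations in [1] use analytic functions, which fall outside Theorems 4.2–4.4. Our expansion of $D$ discards terms smaller by only a logarithmic factor, so (6) need not be numerically accurate at moderate $n$.

The results favor letting the range of $\rho$ grow with $n$. By Theorem 4.1(i), no fixed prior on the variance can compensate for a range that falls polynomially short of $n^{2/(2\beta+d)}$.

## 7 Appendix

### 7.1 Additional facts about polynomials and the design

We first record that
$$k_n\ge n^c,\qquad\omega_n\ge n^c,\qquad k_n^d\log n=o(B_n),\qquad B_n=o(n). \tag{8}$$
The first bound follows from $n\le k_n^{2\beta+d+2}/\rho_0$. For the second, choose $b$ with $\gamma/2<b<1/(2\beta+d)$. If $k_n\le n^b$, use $\omega_n=nk_n^{-2\beta-d}$. Otherwise use $\omega_n\ge(\log2)\min(k_n,k_n^2/\rho_n)$. The last two statements follow from (5). Concavity of the logarithm also gives $\omega_\rho(k)\ge u^2\omega_n$ when $\rho\le\rho_n$, $k\ge uk_n$ and $u\le1$.

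For a fixed subcube $\mathcal C\subseteq\mathcal X$ and $p=\sum_\alpha c_\alpha x^\alpha\in\mathcal P_m$ with $m\ge1$,
$$\sup_{\mathcal C}p^2\le Cm^{2d}\int_{\mathcal C}p^2g,\qquad\Big(\sum_\alpha c_\alpha^2\Big)^{1/2}\le C^m\sup_{\mathcal C}|p|. \tag{9}$$
The first inequality follows by expanding in products of Legendre polynomials. For the second, Parseval's identity bounds the left side by the maximum of $|p|$ on the complex unit torus. Bernstein's inequality for the growth of a polynomial off an interval, applied in each variable, bounds that maximum.

We also use the Brudnyi–Ganzburg inequality [19]. For $p\in\mathcal P_m$ and measurable $S\subseteq\mathcal X$ of positive volume,
$$\sup_{\mathcal X}|p|\le\big(4d\operatorname{vol}\mathcal X/\operatorname{vol}S\big)^m\sup_S|p|. \tag{10}$$

All probability estimates below are uniform over functions $f_0$ that satisfy the stated bounds with common constants.

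**Lemma 7.1.** The following hold w.h.p.

(a) $|\zeta|_X^2/n=\tau_0^{-1}+o(1)$ and $|y|_X^2\le Cn$. For every $m\ge\log n$,
$$S_m:=\min_{p\in\mathcal P_m}|y-p|_X^2\ge|\zeta|_X^2-Cm^d.$$

(b) For every integer $k\in[\log n,k_+]$,
$$\big|\det(x_i^\alpha)_{i\le N_k,\,|\alpha|\le k}\big|\ge e^{-CkN_k}.$$
Moreover, some set of at least $ck^d$ inputs has minimum pairwise distance between $1/k$ and $C/k$.

(c) For a fixed subcube $\mathcal C$ and a given sequence $m\le n^{1/(2d)-c}$, every $p\in\mathcal P_m$ satisfies
$$\sum_{x_i\in\mathcal C}p(x_i)^2\ge\frac n2\int_{\mathcal C}p^2g.$$

*Proof.* (a) The first two claims follow from the law of large numbers and the boundedness of $f_0$. Project $\zeta$ onto the span of $\mathcal P_m$ and $f_0$, viewed as vectors in $\mathbb R^n$. The difference $|\zeta|_X^2-S_m$ is at most the squared length of this projection. That squared length is $\tau_0^{-1}$ times a chi-square variable with at most $N_m+1$ degrees of freedom. It exceeds $Cm^d$ with probability at most $e^{-m}$, and we sum over $m$.

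(b) List the multi-indices $\alpha_1,\alpha_2,\dots$ in order of degree. Let $V_i=\det(x_l^{\alpha_j})_{l,j\le i}$ and $V_0=1$. These determinants are almost surely nonzero.

Expansion along the last row gives $V_i/V_{i-1}=q_i(x_i)$. The polynomial $q_i$ depends only on $x_1,\dots,x_{i-1}$, and its coefficient of $x^{\alpha_i}$ is one. For $i\le N_k$, (9) gives $\sup_{\mathcal X}|q_i|\ge C^{-k}$. Then (10) gives
$$\Pr\big(|q_i(x_i)|\le z^k\mid x_1,\dots,x_{i-1}\big)\le Cz\qquad(z>0).$$
The conditional mean of $|q_i(x_i)|^{-1/(2k)}$ is thus bounded, so $\mathbb E|V_{N_k}|^{-1/(2k)}\le C^{N_k}$. By Markov's inequality, the determinant bound fails with probability at most $e^{-N_k}$. We sum over $k$.

For the second claim, divide $\mathcal X$ into $k^d$ equal cells. Each is empty with probability at most $e^{-c\log^2n}$, so w.h.p. no cell is empty for any $k\le k_+$. Choose one input from every cell whose $d$ indices are all odd.

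(c) We argue as in [21]. Let $\psi$ be a vector of polynomials forming an orthonormal basis of $\mathcal P_m$ in $L^2(g1_{\mathcal C})$. The matrices $\psi(x_i)\psi(x_i)^T1_{\mathcal C}(x_i)$ are independent and positive semidefinite with mean $I$. By (9), their norms are at most $R=Cm^{2d}$. The matrix Chernoff inequality [20] says that their sum has an eigenvalue below $n/2$ with probability at most $N_me^{-n/(8R)}$, which tends to zero. ∎

From now on we work on these events whenever their hypotheses hold.

**Lemma 7.2.** Suppose $E_k\le Ck^{-\beta}$ for $k\ge1$, and $k_n\le n^{1/(2d)-c}$. For any deterministic integer sequence $m\asymp k_n$, both $S_m$ and $|y-p_m|_X^2$ equal
$$|\zeta|_X^2+nE_m^2+o_P(B_n).$$
Furthermore, w.h.p. and uniformly over $\theta$ with $tv_m\le n^{-10}$ and $\tau\ge\tau_0/2$,
$$n\,\mathbb E\big[\|f-p_m\|^2\mid\text{data},\theta\big]\le C\big(Q-|\zeta|_X^2-nE_m^2\big)+o_P(B_n), \tag{11}$$
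where $C$ is absolute.

*Proof.* Put $r=f_0-p_m$. Apply (9) to the differences of projections at successive dyadic degrees up to $m$. This gives
$$\|r\|_\infty\le C(1+m^{d-\beta})\log m,$$
so $\|r\|_\infty^2=o(B_n)$. The variable $|r|_X^2$ has mean $nE_m^2=\mathcal O(B_n)$ and variance at most $nE_m^2\|r\|_\infty^2=o(B_n^2)$. The cross term $\sum_i\zeta_ir(x_i)$ is centered with variance $\mathcal O(B_n)$. This proves the claim for $|y-p_m|_X^2$.

Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $\mathcal P_m$. Then $|y-p_m|_X^2-S_m=|H(\zeta+r)|_X^2$, and $\mathbb E|H\zeta|_X^2\le N_m/\tau_0=o(B_n)$. For an $L^2(g)$-orthonormal basis $(\psi_l)$ of $\mathcal P_m$, Lemma 7.1(c) gives
$$|Hr|_X^2\le\frac2n\sum_l\Big(\sum_i\psi_l(x_i)r(x_i)\Big)^2.$$
Since $r$ is orthogonal to $\mathcal P_m$, the right side has mean $2\int r^2\sum_l\psi_l^2\,g\le Cm^{2d}E_m^2=o(B_n)$. This proves the claim for $S_m$.

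For $p\in\mathcal P_m$ we have $|p-Hy|_X^2=|y-p|_X^2-S_m$. Apply this to $p_m$ and to the polynomial $\hat p$ of Lemma 3.1. Together with Lemma 7.1(c), it yields
$$n\|\hat p-p_m\|^2\le4(Q+1-S_m)+4\big(|y-p_m|_X^2-S_m\big).$$

It remains to bound the posterior fluctuation. The decomposition in the proof of Lemma 3.1 gives $f-\hat f=Z_1+Z_2$. Here $Z_1\in\mathcal P_m$, and $Z_2$ is centered with pointwise variance at most $n^{-10}/\tau$. By Lemma 3.1(c), the posterior mean of $|f-\hat f|_X^2$ is
$$\tau^{-1}\operatorname{tr}(tKM^{-1})\le(N_m+1)/\tau.$$
Applying Lemma 7.1(c) to $Z_1$ shows that the posterior mean of $n\|f-\hat f\|^2$ is $\mathcal O(N_m)=o(B_n)$. Together with $\|\hat f-\hat p\|_\infty\le n^{-4}$, these bounds prove (11). ∎

### 7.2 Proofs of the lemmas in Section 3

*Proof of Lemma 3.1.* Write
$$f(x)=\sigma\int\cos(\xi\cdot x)\,dW_1(\xi)+\sigma\int\sin(\xi\cdot x)\,dW_2(\xi),$$
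where $W_1,W_2$ are independent white noises with control measure $\mathrm N(0,2\rho I_d)$. Define $f_1$ by restricting the integrals to $|\xi|\le R$ and replacing cosine and sine by their Taylor polynomials of degree at most $m-1$. Then $f_1\in\mathcal P_{m-1}$ and $f_2=f-f_1$ are jointly Gaussian, and
$$\sigma^{-2}\operatorname{Var}f_2(x)\le\mathbb E\Big[\frac{(\xi\cdot x)^{2m}}{(m!)^2}1_{|\xi|\le R}\Big]+\Pr(|\xi|>R),\qquad\xi\sim\mathrm N(0,2\rho I_d).$$
For $R=\infty$ the right side is at most $(4d\rho)^m/m!\le(4ed\rho/m)^m$. For $R=m/(e^2\sqrt d)$ it is at most $e^{-2m}+2de^{-c_dm^2/\rho}$. The better choice gives $\operatorname{Var}f_2(x)\le\sigma^2v_m$.

A unit vector $z$ orthogonal to the evaluations of $\mathcal P_{m-1}$ satisfies
$$z^TKz=\sigma^{-2}\operatorname{Var}\Big(\sum_iz_if_2(x_i)\Big)\le nv_m.$$
The min–max principle gives the eigenvalue bound. Part (c) follows because $\|K\|_2\le n$.

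The covariance of $y$ under the model is $M/\tau$. By Cauchy–Schwarz, the posterior mean of $f_2(x)$ has absolute value at most
$$(\sigma^2v_m)^{1/2}(\tau Q)^{1/2}\le(tv_m)^{1/2}|y|_X\le n^{-4}.$$
Its posterior variance is at most $\sigma^2v_m=tv_m/\tau$. This proves (b). For (a), let $\hat p$ be the posterior mean of $f_1$ and use $|y-\hat f|_X^2\le Q\le Cn$. ∎

*Proof of Lemma 3.2.*

**Part 1.** We prove (a), where $t\le e^{\omega_\rho(k)}$. If $k\ge\rho$ and $\Lambda\ge8ed$, then
$$v_m\le(\rho/(2k))^m\le e^{-2\omega_\rho(k)}.$$
If $k<\rho$, then $\omega_\rho(k)\le k^2/\rho\le k$. The second expression for $v_m$ gives $v_m\le Ce^{-2\omega_\rho(k)}$ once $c_d\Lambda^2\ge2$. In both cases $tv_m\le Ce^{-\omega_\rho(k)}$, which suffices by (8).

If $\rho_n$ is bounded and $\Lambda>1$, the first expression gives $\log(tv_m)\le-(\Lambda-1)k\log k+Ck$. This also suffices.

**Part 2.** We prove (b) for $k\ge\rho$. Put
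$$j=\lceil e^2d\rho+\log^2n\rceil,\qquad q(x)=\sum_{i\le j}\frac{(\rho|x|^2)^i}{i!},\qquad h=wqp_k.$$
A Poisson tail bound gives $|1-wq|\le(ed\rho/j)^j\le e^{-\log^2n}$. By (9), $\|p_k\|_\infty\le Ck^d$. Hence $|y-h|_X^2\le|y-p_k|_X^2+1/2$.

The polynomial $qp_k$ has degree at most $l=k+2j$. The coefficients of $q$ have absolute sum at most $e^{d\rho}$. By (9), those of $qp_k$ therefore have Euclidean norm at most $e^{d\rho}C^k$. By (4),
$$\log\|h\|_{\mathbb H}^2\le l\log(l/\rho)+Ck.$$
Since $l\le Ck$ and $\omega_\rho(k)\ge k\log2$, the right side is at most $C\omega_\rho(k)$. If $\rho_n$ is bounded, it is $(1+o(1))\omega_\rho(k)$. Thus $\|h\|_{\mathbb H}^2/t\le1/2$ for the stated values of $\Lambda$, and (3) gives the claim.

**Part 3.** For $k<\rho$ we use band-limited approximation, as in [2, 3]. Extend $f_0$ to a function with fixed compact support and bounded $C^\beta$ norm. Let $\psi$ be a real Schwartz function whose Fourier transform has compact support and equals one near zero. Let $h_k$ be the convolution of the extension with $k^d\psi(k\,\cdot)$.

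The function $\psi$ has integral one and vanishing moments of all positive orders, so $\|h_k-f_0\|_\infty\le Ck^{-\beta}$. The Fourier transform $\widehat{h_k}$ is supported on $|\xi|\le Ck$, so
$$\|h_k\|_{\mathbb H}^2\le C\rho^{d/2}\int|\widehat{h_k}(\xi)|^2e^{|\xi|^2/(4\rho)}d\xi\le C\rho^{d/2}e^{Ck^2/\rho}\le e^{C\omega_\rho(k)}.$$
The last step uses (8). Take $\Lambda_0$ large and apply (3). This case does not occur when $\rho_n$ is bounded. ∎

*Proof of Lemma 3.3.*

**Part 1.** For every principal submatrix $K_J$, interlacing gives $D\ge\log\det(tK_J)$. Let $k$ be an integer with $ck_n\le k\le k_+$.

If $k\ge\rho$, take the first $N_k$ inputs. Truncating (4) at degree $k$ decreases $K_J$ in the positive semidefinite order. Use Lemma 7.1(b), the bound $w\ge e^{-dk}$, and the identity $\sum_{|\alpha|\le k}|\alpha|=\frac d{d+1}kN_k$. They give
$$D\ge N_k\Big\{\log t-\frac d{d+1}k\log(k/\rho)-Ck\Big\}. \tag{12}$$

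If $k<\rho$, take the separated set in Lemma 7.1(b). By [22, Corollary 12.4], a Gaussian kernel matrix on points with minimum distance $q$ has smallest eigenvalue at least
$$c(\rho q^2)^{-d/2}\exp\{-C/(\rho q^2)\},$$
with constants depending only on $d$. Here $q\asymp1/k$ and $k^2/\rho\to\infty$, so this is at least $e^{-C\omega_\rho(k)}$.

In either case $D\ge|J|\{\log t-C\omega_\rho(k)\}$ with $|J|\ge ck^d$. For $\kappa\ge k_n$, choose $k=\lfloor\min(\kappa,k_+)/\Lambda\rfloor$ with $\Lambda$ a large constant. Then $\log t\ge\Lambda\omega_\rho(k)$ and $\log t\ge\omega_n$. The first claim follows.

**Part 2.** Let $\rho_n$ be bounded and $\kappa\asymp k_n$. Then $\log t=\kappa\log\kappa+\mathcal O(\kappa)$, and (12) with $k=\lfloor\kappa\rfloor$ gives the required lower bound.

For the upper bound, pair the decreasing eigenvalues of $K$ with the multi-indices listed by degree. By Lemma 3.1, an eigenvalue paired with degree $j$ is at most $nv_j$, where we set $v_0=1$. For $j\le\lceil2\kappa\rceil$ we have $\log v_j\le-j\log\kappa+C\kappa$. Such an eigenvalue therefore contributes at most $(\kappa-j)_+\log\kappa+C\kappa$ to $D$. By Lemma 3.2(a), the remaining eigenvalues contribute at most one in total. Hence
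$$D\le\log\kappa\sum_\alpha(\kappa-|\alpha|)_++C\kappa^{d+1}=(1+o(1))\frac{\kappa^{d+1}\log\kappa}{(d+1)!}.\qquad∎$$

### 7.3 Proofs of the theorems

Let $\Pi'$ be the prior on $\theta$ with the rate parameter of $\tau$ changed from $b_1/2$ to $b_1/4$. Put $Q'=Q+b_1/2$ and $\phi(z)=z-1-\log z\ge0$. The posterior of $\theta$ is proportional to $e^{-W/2}\,d\Pi'$, where
$$W=n\phi(\tau Q'/n)+U,\qquad U=n\log\big(Q'/|\zeta|_X^2\big)+D.$$
Let $T_n=\{\tau:|\tau-n/|\zeta|_X^2|\le1/n\}$, which has $\Pi'$-mass at least $c/n$. If $Q=|\zeta|_X^2+\mathcal O(B_n)$, then $B_n=o(n)$ gives
$$U=\tau_0\big(Q-|\zeta|_X^2\big)+D+o(B_n). \tag{13}$$
If also $\tau$ is within $1/n$ of $T_n$, then $W=U+o(B_n)$.

**Lemma 7.3.** Fix $s,\delta>0$. Suppose that w.h.p. $\Pi'(W\le sB_n)\ge e^{-o(B_n)}$. Then $W\le(s+\delta)B_n$ a posteriori. With high probability, every $\theta$ with $W\le(s+\delta)B_n$ satisfies
$$\kappa\le C_1k_n,\qquad Q\le|\zeta|_X^2+C_1B_n,\qquad\tau=\tau_0+o(1).$$
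The constant $C_1\ge1$ depends on $s+\delta$, and on $f_0$ only through a bound on $\|f_0\|_\infty$.

*Proof.* The posterior mass of $\{W>(s+\delta)B_n\}$ is at most $e^{-\delta B_n/2+o(B_n)}$. This proves the first claim.

If $\kappa\le k_+$, put $k=\max(\kappa,k_n)$. Lemmas 3.2(a), 3.1(a) and 7.1(a) give
$$Q\ge|\zeta|_X^2-Ck^d. \tag{14}$$
Since $k^d=o(n)$, it follows that $U\ge D-Ck^d$. By Lemma 3.3 and (8), $U\ge c(\kappa/k_n)^dB_n$ for $k_n\le\kappa\le k_+$.

If $\kappa>k_+$, the bound $Q'\ge b_1/2$ gives
$$U\ge ck_+^d\omega_n-Cn\log n\ge n.$$
Therefore $W\le(s+\delta)B_n$ forces $\kappa\le C_1k_n$.

Since $D$ and $\phi$ are nonnegative, it also forces $Q\le|\zeta|_X^2+C_1B_n$. Now (14) gives $Q'/n\to1/\tau_0$ and $U\ge-o(B_n)$. Thus $\phi(\tau Q'/n)=\mathcal O(B_n/n)$, and $\tau\to\tau_0$. ∎

*Proof of Theorem 4.1.*

**Part 1 (lower bound).** Consider any $f_0$ with $\|f_0\|_\infty\le\varepsilon_n$. With high probability,
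$$Q\le|y|_X^2\le|\zeta|_X^2+2B_n\quad\text{for all }\theta.$$
Choose a bounded interval carrying at least half the prior mass of $\sigma^2$. For $\sigma^2$ in this interval and $\tau\in T_n$, the value $t$ is bounded, so $\kappa\le k_n$ for every $\rho$. Lemmas 3.2(a) and 3.1(c) give $D\le Ck_n^d\log n=o(B_n)$.

By (13) and (14), $W\le(2\tau_0+1)B_n$ on this set, which has $\Pi'$-mass at least $c/n$. Lemma 7.3 yields $\kappa\le C_1k_n$ and $\tau\ge\tau_0/2$ a posteriori. The constant $C_1$ is the same for all such $f_0$. Put $m=\lceil\Lambda_0C_1k_n\rceil$. By Lemmas 3.2(a) and 3.1(b), $f$ is a posteriori within $n^{-2}$ of $\mathcal P_m$.

Now choose
$$f_{0,n}(x)=c_0m^{-\beta}\cos(4\pi mx^{(1)}),$$
where $x^{(1)}$ is the first coordinate. For a small constant $c_0$, this function belongs to $\mathcal F$ and is bounded by $\varepsilon_n$.

On each line parallel to the first axis, $f_{0,n}$ has $4m$ periods, while $p\in\mathcal P_m$ changes sign at most $m$ times. So $p$ does not change sign on at least $3m$ periods. On the half of each such period where $f_{0,n}$ has the opposite sign, $|p-f_{0,n}|\ge|f_{0,n}|$. It follows that
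$$\int_{\mathcal X}(p-f_{0,n})^2dx\ge\frac38\int_{\mathcal X}f_{0,n}^2\,dx.$$
Thus $E_m\ge c\varepsilon_n$, which proves (i).

**Part 2 (upper bound).** Jackson's theorem gives $E_k\le Ck^{-\beta}$ uniformly on $\mathcal F$. If $\beta\ge d/2$, then $k_n^{2d}\le k_n^{2\beta+d}=n/\omega_n$. Under the other hypothesis, (5) gives $k_n=\mathcal O(n^{1/(2\beta+d+1)})$, and $2\beta+d+1>2d$. In either case Lemma 7.2 applies.

For a large constant $C_2$, consider the set
$$\tau\in T_n,\qquad\rho\in[\rho_n/2,\rho_n],\qquad C_2\omega_n\le\log\sigma^2\le C_2\omega_n+1.$$
The inverse gamma tail is polynomial, so this set has $\Pi'$-mass at least $e^{-C\omega_n}=e^{-o(B_n)}$.

On this set $\log t\ge\Lambda_0\omega_\rho(k_n)$. Lemma 3.2(b) with $k=\lfloor k_n\rfloor$ gives $Q\le|\zeta|_X^2+CB_n$ w.h.p. Here we use Lemma 7.2 for $p_k$. For $h_k$, we use $|f_0-h_k|_X^2\le CB_n$ and the fact that its cross term with $\zeta$ has variance $\mathcal O(B_n)$. Also $\kappa\le2C_2k_n$ on this set, so Lemmas 3.2(a) and 3.1(c) give $D\le CB_n$. By (13) and (14), $W\le CB_n$ there.

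Lemma 7.3 now applies. Inequality (11) with $m=\lceil\Lambda_0C_1k_n\rceil$ gives $\|\hat f-p_m\|\le C\varepsilon_n$ a posteriori, by Jensen's inequality. The proof of (11) also shows that the conditional mean of $\|f-\hat f\|^2$ is $\mathcal O(k_n^d/n)=o(\varepsilon_n^2)$. Markov's inequality and $E_m\le C\varepsilon_n$ finish the proof. ∎

*Proof of Theorem 4.2.*

**Part 1 (the hyperparameters).** We have $k_*\asymp k_n$, and Lemma 7.2 applies. Put $B_*=k_*^{d+1}\log k_*/d!$, which is of order $B_n$. By (6),
$$\tau_0nA^2k_*^{-2\beta}\sim B_*/(2\beta).$$

Fix $0<u<u'$ and $\Lambda>1$. If $uk_*\le\kappa\le u'k_*$, Lemmas 3.1 and 3.2 give
$$S_{\lceil\Lambda u'k_*\rceil}-1\le Q\le\big|y-p_{\lfloor uk_*/\Lambda\rfloor}\big|_X^2+1.$$
Cover a compact subinterval of $(0,\infty)$ by finitely many short intervals $[u,u']$, and take $\Lambda$ close to one. Lemmas 7.2 and 3.3, together with (13), show that
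$$\frac U{B_*}=\Psi(\kappa/k_*)+o_P(1),\qquad\Psi(u)=\frac{u^{-2\beta}}{2\beta}+\frac{u^{d+1}}{d+1}, \tag{15}$$
uniformly for $\kappa/k_*$ in that compact interval. The function $\Psi$ has its unique minimum at $u=1$.

Consider the set
$$\tau\in T_n,\qquad L_n\le\log\sigma^2\le L_n+1. \tag{16}$$
It has $\Pi'$-mass $e^{-\mathcal O(L_n)}=e^{-o(B_*)}$. On it $\kappa/k_*\to1$, so $W=(\Psi(1)+o_P(1))B_*$. As in the first step of Lemma 7.3, for every $\delta'>0$ we have
$$W\le(\Psi(1)+\delta')B_* \tag{17}$$
a posteriori. By the same lemma, (17) implies $\kappa\le Ck_*$ and $\tau=\tau_0+o(1)$.

If $\kappa\le u_0k_*$, then $Q\ge S_{\lceil2u_0k_*\rceil}-1$ and $D\ge0$ give
$$U/B_*\ge(2u_0)^{-2\beta}/(2\beta)-o_P(1).$$
This contradicts (17) when $u_0$ is a small constant. By (15) and $W\ge U$, condition (17) with small $\delta'$ therefore forces $\kappa/k_*$ to be arbitrarily close to one. The claim about $\sigma^2$ follows from $\log\sigma^2=\omega_\rho(\kappa)-\log\tau$.

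**Part 2 (the function).** Fix a small $a>0$, and put $j=\lfloor(1-2a)k_*\rfloor$ and $m=\lceil(1+2a)k_*\rceil$. A posteriori, $|\kappa/k_*-1|\le a$. Lemma 3.2 then gives $tv_m\le n^{-10}$ and $Q\le|y-p_j|_X^2+1$. By Lemma 7.2,
$$\mathbb E\big[\|f-p_m\|^2\mid\text{data},\theta\big]\le C(E_j^2-E_m^2)+o_P(E_{k_*}^2)\le(Ca+o_P(1))E_{k_*}^2.$$
Also $\|p_m-p_{k_*}\|^2=E_{k_*}^2-E_m^2\le CaE_{k_*}^2$. Apply Markov's inequality, let $n\to\infty$, and then let $a\to0$. ∎

*Proof of Theorem 4.3.* Put $\theta'=(\sigma^2,\rho,\tau')$, with $\tau'$ as in (7). Under $\Pi^\eta$, the conditional law of $f$ given $\theta$ is the exact conditional posterior at $\theta'$. The law of $\theta$ is proportional to
$$e^{-W(\theta')/2}\,e^{-b_1(\tau-\tau')/4}\,d\Pi'(\theta). \tag{18}$$

**Part 1.** Assume the hypothesis of (i). The second factor in (18) is at most one everywhere. On the set (16), $\eta\sigma^2\le e^{-cL_n}$, so $\tau-\tau'=o(1/n)$ and that factor tends to one.

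The argument for (17) therefore shows that $W(\theta')$ satisfies (17) a posteriori under $\Pi^\eta$. For small $\delta'$, this gives $\eta\sigma^2\le e^{-cL_n}$ and $\tau'=\tau_0+o(1)$, and hence $\tau=\tau_0+o(1)$.

Under either posterior, the conditional mean of $|y-f|_X^2$ is then $\mathcal O(n)$. So both posteriors give mass tending to one to
$$\big\{\eta\sigma^2\le e^{-cL_n},\ \ \tau_0/2\le\tau\le2\tau_0,\ \ |y-f|_X^2\le n^2\big\}.$$
The two models have the same prior on $(f,\theta)$. On this set their likelihood ratio is
$$(\tau'/\tau)^{n/2}\exp\big\{(\tau-\tau')|y-f|_X^2/2\big\}=1+o(1),$$
uniformly. The posteriors conditioned on the set are thus $o(1)$ apart in total variation. This proves (i).

**Part 2.** We first show that $\tau'\ge c$ a posteriori for any $\eta\le1$. The marginal likelihood is at most $(\tau')^{n/2}$, up to a factor that does not depend on $\theta$. With the same normalization it is at least $e^{-Cn}$ for $\sigma^2,\tau\in[1,2]$, because $Q\le Cn$ and $\det(I+tK)\le(1+t)^n$. Bayes' formula gives the claim for small $c$.

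The effective value of $t$ is always $\tau'\sigma^2\le1/\eta$. Under the hypothesis of (ii), there is $u<1$ such that $m=\lceil uk_*\rceil$ satisfies $v_m/\eta\le n^{-10}$. By Lemma 3.1(b), a posteriori under $\Pi^\eta$,
$$\|f-f_0\|\ge E_m-n^{-2}=(u^{-\beta}+o(1))E_{k_*}.$$
Comparison with Theorem 4.2 proves (ii).

Under the hypothesis of (iii), $v_m/\eta\le n^{-10}$ already holds for $m=\lceil C'\log n/\log\log n\rceil$ with $C'$ large. The same argument gives (iii). ∎

*Proof of Theorem 4.4.* Fix $a\in(0,1/2)$ and put $m=\lceil(1+a)k_*\rceil$. By Theorem 4.2 we may assume $|\log t/L_n-1|\le a/2$.

**Part 1 (upper bound).** The terms of (4) with $|\alpha|>m$ form a positive semidefinite kernel. Its diagonal is a Poisson tail probability, at most $(2ed\rho/m)^m$. Dropping these terms changes each entry of $M$ by at most
$$t(2ed\rho/m)^m\le e^{-aL_n/4}\le\varepsilon_{\rm tol}.$$
The identity matrix does not contribute to the block $J_1\times J_2$. Hence $r_n\le N_m$.

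**Part 2 (lower bound).** For $l=1,2$, let $F_l=(w(x_i)x_i^\alpha)_{i\in J_l,\,|\alpha|\le m}$. By Lemma 7.1(c) and (9), $F_l$ has a left inverse $F_l^+$ with spectral norm at most $C^m$.

Let $\Gamma=\operatorname{diag}(t\lambda_\alpha)_{|\alpha|\le m}$. If $\|\tilde M-M\|_{\max}\le1$, Part 1 shows that every entry of $\tilde M_{J_1J_2}-F_1\Gamma F_2^T$ has absolute value at most two. Therefore
$$\big\|F_1^+\tilde M_{J_1J_2}(F_2^+)^T-\Gamma\big\|_2\le2nC^{2m}=e^{\mathcal O(k_*)}.$$
For $|\alpha|\le(1-a)k_*$, however,
$$t\lambda_\alpha\ge t(\rho/m)^{|\alpha|}\ge e^{aL_n/4},$$
which exceeds this error. By the Eckart–Young theorem, $\operatorname{rank}\tilde M_{J_1J_2}\ge N_{\lfloor(1-a)k_*\rfloor}$. Since $N_k\sim k^d/d!$ and $a$ is arbitrary, the theorem follows. ∎
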